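# Nearly most powerful tests against independent effects, in polynomial time, for every normal linear model with known variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The test with the best average power against a prior on the regression coefficients depends on a high-dimensional integral. It is therefore usually replaced by a simpler test that is optimal only locally, or only for special designs. We show that in the normal linear model with known error variance almost no power has to be given up to obtain a polynomial-time test. The design matrix is arbitrary. The prior is any distribution with independent, finitely supported coefficients, or a finite mixture of such distributions. For every fixed ε > 0 we construct a randomized polynomial-time test of level α whose average power is within ε of that of the Neyman-Pearson test. In general the time bound grows rapidly as ε decreases. It is polynomial in 1/ε for uniformly sub-Gaussian priors, and also in log-concave generalized linear models with non-negative effects and a simple null hypothesis. If the error variance is left unspecified the result fails, under a standard hardness assumption on random linear codes.

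## 1 Introduction

No test of the global null hypothesis in a regression model with many covariates is best against all alternatives. Goeman, Van de Geer and Van Houwelingen (2006) proposed to express the alternatives of interest by a prior and to maximize average power. Their Lemma 1 identifies the solution, which is the likelihood ratio test in the marginal model. They set this test aside for two reasons: it involves a $p$-dimensional integral with an intractable null distribution, and it commits the user to one shape of prior. Their score test avoids both problems, but it is optimal only near the null.

This paper returns to the test that was set aside. We shall show that its power can be approached in polynomial time for every design, provided that the errors are normal with known variance and the effects are independent. The effects need not be sparse, symmetric or identically distributed. Uncertainty about their shape may be expressed by a hyperprior on a finite grid.

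Earlier work on optimal global tests has mostly concerned the detection boundary, which separates the signals that can be detected consistently from those that cannot. The boundary is attained for orthogonal designs (Ingster, 1997; Donoho and Jin, 2004), under decaying correlations (Hall and Jin, 2010), and for random or weakly correlated designs (Ingster et al., 2010; Arias-Castro et al., 2011). Abdalla et al. (2026) locate it up to a constant for priors that satisfy a regularity condition. Ghosh et al. (2026) give a test that is valid under arbitrary correlation and study its power by simulation.

Attaining the boundary is weaker than attaining the optimal power. Already for independent observations, higher criticism can be powerless on the boundary while the likelihood ratio test is not (Ditzhaus and Janssen, 2018). The optimal test itself is available when the integral factorizes, or when the prior is normal (King, 1987).

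A second line of work approximates the posterior or the marginal likelihood directly. Its guarantees require conditions on the design (Yang et al., 2016; Mukherjee and Sen, 2022; Montanari and Wu, 2024). We can do without such conditions because a test needs less. It needs the value of the Bayes factor only on data that are plausible under the null. On other data it may simply reject.

Section 2 states the main results, and Sections 3 to 5 construct the test. Section 6 gives two cases with faster algorithms, and Section 7 deals with unknown variance. The proofs are collected in Section 9.

## 2 The optimal test and its approximation

Let $Z\sim N(0,I_n)$. We test

$$H_0: y=Z \qquad\text{against}\qquad H_A: y=Z+\theta,\quad \theta=U_1+\dots+U_p,$$

where the *effects* $U_j$ are random vectors in $\mathbb R^n$, independent of $Z$. In the linear model $U_j=\beta_jx_j$, with $x_j$ the $j$-th column of the design matrix. An effect may also involve a group of covariates, or a covariate chosen at random.

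A *product prior* makes the effects independent, each with a finite list of possible values and their probabilities. We allow any mixture of $h$ product priors, and write $m$ for the total length of all the lists. Put

$$\ell(\theta,y)=\exp(\theta'y-\tfrac12\|\theta\|^2),\qquad L(y)=E\,\ell(\theta,y).$$

The most powerful test rejects for large values of the Bayes factor $L$. We call its power at level $\alpha$ $w^*(\alpha)$. Power always means power averaged over the prior.

Subscripts $0$ and $A$ refer to the two hypotheses, and probabilities include any randomness used by an algorithm. We count real arithmetic, comparisons, exponentials, logarithms and uniform, normal or Poisson draws as single operations. A spectral decomposition counts as $n^3$ operations. The letter $C$ denotes absolute constants.

**Theorem 1 (Optimal power in polynomial time)** *For every mixture of $h$ product priors and all $\alpha,\varepsilon\in(0,\frac12]$ there is a randomized test of level at most $\alpha$ with power at least $w^*(\alpha)-\varepsilon$. One algorithm carries out this test, given the prior, $\alpha$, $\varepsilon$ and $y$, in at most*

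$$(h/\alpha)^{C\varepsilon^{-5}}(nm)^{C}$$

*operations.*

For fixed $h$ and $\alpha$ the degree of the polynomial does not depend on $\varepsilon$. Letting $\varepsilon$ decrease slowly with $nm$ therefore gives a polynomial-time test whose loss of power tends to zero uniformly over designs and priors. For fixed $\varepsilon$ the theorem also allows polynomially small levels and polynomially large hyperparameter grids.

Continuous priors can be rounded. Suppose that $\max_j\|\beta_jx_j\|\le B$ with probability at least $1-\varepsilon$. Clip each $\beta_j\|x_j\|$ to $[-B,B]$ and round it to a multiple of $\varepsilon/p$. This changes the distribution of $y$ by at most $2\varepsilon$ in total variation, and the resulting lists have length polynomial in $p$, $B$ and $1/\varepsilon$.

We cannot expect to evaluate $L$ at every $y$. Take integers $a_j$, random signs $\beta_j$ and $b=2p$, and let $\theta=(2b\sum_j\beta_ja_j,\ b)$. At $y=(0,b)$ we have $L(y)>1$ precisely when some choice of signs gives $\sum_j\beta_ja_j=0$. Deciding this is the NP-complete partition problem. We therefore let the algorithm give up on a set of small null probability.

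Call a randomized statistic $\hat L\in[0,\infty]$ an *$(\varepsilon,\delta)$-approximation* of $L$ if

$$P_0(\hat L=\infty)\le\delta\qquad\text{and}\qquad E_0\big[\,|\hat L-L|\,;\ \hat L<\infty\big]\le\varepsilon .$$

The second expectation equals $E_A[\,|\hat L/L-1|;\ \hat L<\infty]$, so it also measures relative error under the alternative.

**Theorem 2 (Approximating the Bayes factor)** *For every mixture of $h$ product priors and all $\varepsilon,\delta\in(0,\frac12]$, an $(\varepsilon,\delta)$-approximation of $L$ can be computed in at most $(h/\delta)^{C\varepsilon^{-9/2}}(nm)^C$ operations.*

This also gives the posterior probability $q=L/(1+L)$ of the alternative under equal prior odds. Put $\hat q=\hat L/(1+\hat L)$, with $\hat q=1$ if $\hat L=\infty$. Then $(1+L)|\hat q-q|$ is at most $|\hat L-L|$ when $\hat L$ is finite, and equals one otherwise. Hence

$$E_0|\hat q-q|+E_A|\hat q-q|\le\varepsilon+\delta .$$

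It suffices to treat $h=1$. The Bayes factor of a mixture is a weighted average of those of its components, and the same weighted average of $(\varepsilon,\delta/h)$-approximations is an $(\varepsilon,\delta)$-approximation.

## 3 Adding the effects one at a time

This section does not use normality. Let $U=(U_1,\dots,U_p)$ have independent, finitely supported components. Let $\ell(u,y)>0$ be the likelihood ratio of $y$ given $U=u$ against a simple null hypothesis, and let $L(y)=E\,\ell(U,y)$. We write $u_{\le r}=(u_1,\dots,u_r)$ and $u_{>r}=(u_{r+1},\dots,u_p)$, and $\pi$ for prior probabilities.

Choose *guides* $\psi_r(u_{\le r},y)>0$ such that $E_0\psi_r(u_{\le r},y)=1$ for every $u_{\le r}$, with $\psi_0=1$ and $\psi_p=\ell$. The simplest guide is the likelihood ratio of the model that contains only the first $r$ effects. Put

$$g_r(u_{\le r})=\pi(u_{\le r})\,\psi_r(u_{\le r},y).$$

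Given $y$, we run a branching process. Generation $0$ consists of $N$ particles carrying the empty sequence. For each possible value $u_r$, a particle carrying $u_{\le r-1}$ has a Poisson number of children carrying $u_{\le r}$, with mean $g_r(u_{\le r})/g_{r-1}(u_{\le r-1})$. All these numbers are drawn independently. Let $N_r$ be the size of generation $r$. Then $N_p/N$ is unbiased for $L(y)$.

**Lemma 1 (Branching estimate)** *For $1\le r<p$, let $\chi_r(u_{>r},y)\ge0$ have null expectation one for every $u_{>r}$. For $K\ge1$ and a set $V$ of values of $y$, put*

$$\rho=P_A\big\{y\notin V,\ \ \ell(U,y)>K\psi_r(U_{\le r},y)\,\chi_r(U_{>r},y)\text{ for some }1\le r<p\big\}.$$

*Then $E_0N_r=N$ for all $r$, and*

$$E_0\big[\,|N_p/N-L|\,;\ y\notin V\big]\le3\,(p^2K/N)^{1/3}+2\rho .$$

Under the alternative the population may become enormous. We stop as soon as a generation exceeds $Np/\delta$ particles, and report $\hat L=\infty$. By Markov's inequality this has null probability at most $\delta$. An expensive computation is thus itself evidence against the null.

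The functions $\chi_r$ occur only in the analysis. The lemma asks that the early and the late effects together do not fit the data much better than the product of their separate fits. It asks nothing about the shape of the posterior.

Branching estimators go back to Kahn and Harris (1951); see also Aldous and Vazirani (1994) and Cérou et al. (2011). That crude guides can lead to accurate counts is an idea of Sinclair and Jerrum (1989), and our truncation under the target distribution resembles that of Chatterjee and Diaconis (2018). The step particular to testing is a change of measure between the two hypotheses, which verifies the quality of the guides.

## 4 The linear model

In the normal model

$$\ell(a+b,y)=\ell(a,y)\,\ell(b,y)\,e^{-a'b}. \tag{1}$$

Lemma 1 therefore applies if the sum of the early effects does not have a large negative inner product with the sum of the late effects. This can fail in two ways. The signal may be very strong, or large effects may cancel, as they do when the covariates share a dominant factor. We shall show that a quadratic test takes care of the first case and a bounded number of principal components takes care of the second.

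For a positive semi-definite matrix $A$, the form $y'Ay$ is the score statistic of Goeman et al. (2006) for a signal with covariance proportional to $A$. The next lemma chooses $A$ so that the signals which this test may miss have a small second moment matrix. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 2 (Screening by a score test)** *Let $\theta$ be any random vector in $\mathbb R^n$, let $R\ge1$ and let $0<\varepsilon\le\frac12$. A number of draws of $\theta$ and of operations polynomial in $n$, $R$ and $1/\varepsilon$ suffices to construct a positive semi-definite $A$ with $\|A\|_F\le2$ and the following property. With probability at least $1-\varepsilon$ over the construction, the event $G=\{\theta'A\theta\le R\}$ satisfies*

$$\|E[\theta\theta';G]\|_F\le R+3. \tag{2}$$

The construction is related to filtering in robust estimation (Diakonikolas et al., 2019).

Conditioning on $G$ would destroy independence. Instead we delete values from the individual lists. An event of the form $\Omega=\{U_j\in\Omega_j\text{ for all }j\}$ is called a *box*. Conditioning a product prior on a box gives another product prior.

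**Lemma 3 (Cancellation is low-dimensional)** *Let $\theta$ have a product prior, let $G=\{\theta'A\theta\le R\}$ satisfy (2), and let $0<\varepsilon\le\frac12$. Put*

$$k=\lfloor72\varepsilon^{-4}\rfloor+1,\qquad F=6(R+3)\varepsilon^{-3}.$$

*In time polynomial in $n$, $m$ and $1/\varepsilon$ one can construct a box $\Omega$, possibly empty, for which the following hold with probability at least $1-\varepsilon$.*

*(i) $P(G\setminus\Omega)\le2\varepsilon$.*

*(ii) If $\Omega$ is not empty, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathrm{Cov}(\theta\mid\Omega)$ satisfy $\sum_{i>k}\lambda_i^2\le F^2$.*

Neither $k$ nor $F$ depends on $n$, $p$ or the design. The proof of (ii) adapts Zygmund's argument for Rademacher series on a set of positive measure (Zygmund, 1959, Chapter V).

We can now state the algorithm for a product prior. Let $\delta\le\frac13$, and put $x=\log(1/\delta)$ and $R=64/\varepsilon+16x$.

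1. Construct $A$ and $\Omega$ as in Lemmas 2 and 3. If $y'Ay>\mathrm{trace}(A)+R/2$, return $\infty$. Otherwise, if $\Omega$ is empty, return $0$.

2. Let $H$ be the span of $E(\theta\mid\Omega)$ and the first $\min(k,n)$ eigenvectors of $\mathrm{Cov}(\theta\mid\Omega)$. Let $\Pi$ be the projection onto $H^\perp$. If $\|y-\Pi y\|^2>2(k+1)+3x$, return $\infty$.

3. Put $\xi_j=\Pi\{U_j-E(U_j\mid\Omega)\}$. Run the branching process for the prior conditioned on $\Omega$, with guides $\psi_r=\ell(\xi_1+\dots+\xi_r,\,y)$ for $r<p$ and $\psi_p=\ell(\theta,y)$. Use $N=\lceil p^2K/\varepsilon^3\rceil$, where
$$\log K=k+1+\tfrac32x+3F/\sqrt\varepsilon .$$

4. If a generation exceeds $Np/\delta$ particles, return $\infty$. Otherwise return $P(\Omega)N_p/N$.

The guides ignore the subspace $H$ until the last generation. A particle is therefore not penalized for a large component in $H$ that a later effect may cancel.

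## 5 Calibrating the test

We do not need the null distribution of $\hat L$ in closed form, because a Monte Carlo test (Dwass, 1957) can be used. Run the whole algorithm independently on $y$ and on $B$ vectors simulated under $H_0$, and break ties by independent uniform variables. Let $J$ be the number of simulated values that exceed the observed one. Reject if $(J+1)/(B+1)\le\alpha$.

**Lemma 4 (From approximation to power)** *Let $\varepsilon<\frac12$, let $\hat L$ be an $(\varepsilon,\varepsilon\alpha)$-approximation of $L$, and let $B\ge4/(\alpha\varepsilon^3)$. Then the Monte Carlo test has level at most $\alpha$ and power at least $w^*(\alpha)-4\varepsilon$.*

The lemma holds for any simple null hypothesis from which we can simulate. The level is guaranteed however few particles are used, so that only the power depends on the computational effort.

## 6 Generalized linear models and light-tailed priors

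In two cases the cost is polynomial in $1/\varepsilon$ as well.

**Theorem 3 (Fully polynomial cases)** *Consider a mixture of $h$ product priors, and let $\varepsilon,\delta\in(0,\frac12]$.*

*(a) Given $\theta$, let the $y_i$ be independent with known positive densities $f_i(y_i;\theta_i)$ that are log-concave in $\theta_i\ge0$. Let the null hypothesis be $\theta=0$, and suppose that all effects have non-negative entries. Then an $(\varepsilon,\delta)$-approximation of the Bayes factor can be computed with $O(hnmp^3\delta^{-1}\varepsilon^{-3})$ operations and density evaluations.*

*(b) In the normal linear model with known variance, suppose that within each component of the prior*
$$E\exp\{t(\beta_j-E\beta_j)\}\le\exp\{\kappa^2t^2\mathrm{Var}(\beta_j)/2\}\quad\text{for all }t\text{ and }j.$$
*Then, for every design, an $(\varepsilon,\delta)$-approximation can be computed in $\{nm/(\varepsilon\delta)\}^{C_\kappa}$ operations, where $C_\kappa$ depends only on $\kappa$.*

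Part (a) covers logistic, probit and Poisson regression with known offsets, non-negative covariates and non-negative coefficients. Allele counts with risk-increasing effects are an example. Here the plain branching process suffices, without screening or projection. In both parts Lemma 4 gives a test within $\varepsilon$ of the optimal power, at a cost that is also polynomial in $1/\varepsilon$ and $1/\alpha$.

## 7 Nuisance parameters

A known error covariance matrix can be removed by whitening. Unknown coefficients of additional covariates can be removed by projection, after which Theorem 1 approximates the best test that is invariant to these coefficients.

An unknown error variance is a different matter. The screening step compares $y'Ay$ with its known null mean, and the next theorem indicates that there is no general substitute for this.

Let $D$ be a uniformly random binary $n\times2n$ matrix, and let $e$ have $2n$ independent Bernoulli$(1/20)$ entries. The *syndrome decoding assumption* says that no polynomial-time algorithm distinguishes $(D,\ De\bmod2)$ from $(D,b)$ with non-vanishing advantage, where $b$ is an independent uniform binary vector. This is a form of the hardness of learning parities with noise; compare Fischer and Stern (1996).

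**Theorem 4 (Unknown variance)** *Consider the design $X=n^2[D,I_n]$ and the null hypothesis $y\sim N(0,\sigma^2I_n)$, with $\sigma>0$ unspecified. There is an explicit product prior, with $m$ polynomial in $n$, for which the following hold against $y=X\beta+Z$.*

*(i) For every $D$ some test has size at most $2^{-n/3}$ and power $1-o(1)$.*

*(ii) Under the syndrome decoding assumption, every polynomial-time test that has level $\alpha$ for all $D$ and $\sigma$ has power at most $\alpha+o(1)$ on average over $D$.*

Evidence of a computational gap in sparse regression with matched variances was given by Bandeira et al. (2022). The device of hiding a discrete problem in slices of a normal distribution is familiar from Bruna et al. (2021).

## 8 Discussion

With normal errors of known variance and independent effects, the best polynomial-time tests and the best tests have essentially the same power. This holds for every design, and at all signal strengths. The score test keeps a role in the solution: it removes those signals for which our evaluation of the Bayes factor could be unreliable.

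The conditions on the model matter. Theorem 4 concerns the variance. Some restriction on the prior is also to be expected, since the detection of a planted submatrix is a normal means problem with known variance that is believed to be hard (Ma and Wu, 2015). Nagda and Wein (2026) study the trade-off between the two errors in the related spiked Wigner model.

The dependence on $\varepsilon$ in Theorem 1 is far too large to guide the choice of $N$ in practice, and we have not studied the test by simulation. We do not know whether the dependence can be made polynomial for all product priors, as it is in Theorem 3. Finally, the optimality is relative to the chosen prior or hyperprior. Deciding which alternatives are of interest remains the task of the user.

## 9 Proofs of the lemmas and theorems

**Proof of Lemma 1:** Given $y$, the expected number of particles carrying $u_{\le r}$ is $Ng_r(u_{\le r})$. Summing over $u_{\le r}$ and taking the null expectation gives $E_0N_r=N$.

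Fix $y$ and write $\pi_y$ for posterior probabilities, so that $g_p(u)=L\,\pi_y(u)$. For $T>0$, call a complete sequence $u$ *good* if

$$\pi_y(u_{\le r})\le T\,g_r(u_{\le r})\qquad\text{for }r=1,\dots,p.$$

Let $v_r(u_{\le r})$ be the expected number of good descendants in generation $p$ of one particle carrying $u_{\le r}$. Then

$$v_r(u_{\le r})=L\,\pi_y(U\text{ is good},\ U_{\le r}=u_{\le r})\big/g_r(u_{\le r}).$$

For $r\ge1$ this is at most $LT$. Indeed, it is zero unless $u_{\le r}$ has a good extension, and in that case the defining inequality applies.

Let $S_r$ be the sum of $v_r$ over generation $r$. This is a martingale, with $S_0=NL\,\pi_y(\text{good})$ and with $S_p$ equal to the number of good final particles. Given the earlier generations, the counts in generation $r$ are independent Poisson variables, with means $\nu(u_{\le r})$ say. Hence

$$\mathrm{Var}(S_r\mid\text{earlier generations})=\sum\nu\,v_r^2\le LT\sum\nu\,v_r=LT\,S_{r-1}.$$

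It follows that $\mathrm{Var}(S_p)\le pNTL^2$. The remaining final particles have expected number $NL\,\pi_y(\text{not good})$. By the triangle inequality,

$$E\big[\,|N_p/N-L|\ \big|\ y\big]\le L\sqrt{pT/N}+2L\,\pi_y(\text{not good}).$$

Integrating over $y\notin V$ under the null gives

$$E_0\big[\,|N_p/N-L|;\ y\notin V\big]\le\sqrt{pT/N}+2P_A(y\notin V,\ U\text{ not good}). \tag{3}$$

Put $\chi_p=1$, so that $\ell\le K\psi_p\chi_p$ always holds. For each $1\le r\le p$, independence of the effects gives

$$\begin{aligned}
&P_A\{\ell\le K\psi_r\chi_r,\ \ \pi_y(U_{\le r})>Tg_r(U_{\le r})\}\\
&\quad\le K\,E_0\Big[\sum_{u_{\le r}}g_r(u_{\le r})\,1\{g_r(u_{\le r})<\pi_y(u_{\le r})/T\}\ \sum_{u_{>r}}\pi(u_{>r})\chi_r(u_{>r},y)\Big]\le\frac KT .
\end{aligned}$$

The last step holds because the first sum is at most $1/T$ for every $y$, while the second has null expectation one. The probability in (3) is therefore at most $\rho+pK/T$. Choosing $T=(NpK^2)^{1/3}$ completes the proof. □

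**Proof of Lemma 2:** Put $\tau=1/(R\sqrt n)$ and start from $A=I/\sqrt n$. In each round, estimate $M=E[\theta\theta';\ \theta'A\theta\le R]$ by an average $\hat M$ over fresh draws. If $\|\hat M\|_F\le R+2$, stop. Otherwise add $\tau\hat M/\|\hat M\|_F$ to $A$. We allow at most $\lfloor1/\tau\rfloor$ updates, so that always $A\succeq I/\sqrt n$ and $\|A\|_F\le2$.

On $\{\theta'A\theta\le R\}$ we have $\|\theta\|^2\le1/\tau$. With $s$ draws per round it follows that $E\|\hat M-M\|_F^2\le1/(s\tau^2)$. There are at most $2/\tau$ rounds. For $s\ge2/(\varepsilon\tau^3)$, all rounds therefore have $\|\hat M-M\|_F\le1$ with probability at least $1-\varepsilon$. Assume that this is so.

Consider $\Psi(A)=E\min(\theta'A\theta,R+1)$. An update never decreases $\theta'A\theta$. On $\{\theta'A\theta\le R\}$ it adds at most $\tau\|\theta\|^2\le1$, so the truncation has no effect there. The update thus increases $\Psi$ by at least

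$$\tau\,\mathrm{trace}(M\hat M)/\|\hat M\|_F\ \ge\ \tau(\|\hat M\|_F-1)\ >\ \tau(R+1).$$

Since $0\le\Psi\le R+1$, fewer than $1/\tau$ updates are ever called for. The procedure therefore ends with $\|\hat M\|_F\le R+2$, which gives (2). □

**Proof of Lemma 3:** Put $\eta=\varepsilon^2/3$ and start with the full box. In each round, estimate $P(G\cap\Omega\mid U_j=u)$ by simulation, for every $j$ and every remaining value $u$. If no estimate is below $2\eta$, stop. Otherwise delete one value whose estimate is below $2\eta$. If this makes $P(\Omega)<\varepsilon$, replace $\Omega$ by the empty box and stop.

There are at most $m(m+1)$ estimates. By Hoeffding's inequality, $O\{\eta^{-2}\log(m/\varepsilon)\}$ draws for each make them all accurate to within $\eta$, with probability at least $1-\varepsilon$. Assume that they are.

(i) Deleting the value $u$ of $U_j$ reduces $P(G\cap\Omega)$ by at most $3\eta P(U_j=u)$. Let $t$ be the sum of the prior probabilities of the deleted values. Independence gives $P(\Omega)\le e^{-t}$. So $t\le\log(1/\varepsilon)$ before the last deletion, and $t\le\log(1/\varepsilon)+1\le1/\varepsilon$ after it. The deletions together lose at most $3\eta/\varepsilon=\varepsilon$. Emptying the box loses at most a further $\varepsilon$.

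(ii) Write $\tilde P$ and $\tilde E$ for probability and expectation given $\Omega$. Let $\mu$ and $\Sigma$ be the mean and covariance of $\theta$ under $\tilde P$. The effects are independent under $\tilde P$, and for every remaining value $u$

$$\tilde P(G\mid U_j=u)\ge P(G\cap\Omega\mid U_j=u)\ge\eta. \tag{4}$$

Because $P(\Omega)\ge\varepsilon$, the matrix $\tilde M=\tilde E[\theta\theta';G]$ satisfies $0\preceq\tilde M\preceq E[\theta\theta';G]/\varepsilon$. Hence $\|\tilde M\|_F\le(R+3)/\varepsilon$.

Let $\mathcal L\subset L^2(\tilde P)$ be the space of sums $f=\sum_jf_j(U_j)$ with $\tilde Ef_j=0$. By (4),

$$\tilde E[f^2;G]\ \ge\ \eta\,\tilde Ef^2+Q(f),\qquad Q(f)=\sum_{i\ne j}\tilde E[f_if_j;G].$$

For each $j$ take an orthonormal basis $(e_{ja})_a$ of the centred functions of $U_j$. Together these form an orthonormal basis of $\mathcal L$. In this basis the matrix of $Q$ has entries $\tilde E[1_Ge_{ia}e_{jb}]$ for $i\neq j$, and zero for $i=j$. The products $e_{ia}e_{jb}$ with $i<j$ are orthonormal. By Bessel's inequality applied to $1_G$, the matrix has squared Frobenius norm at most $2$. It therefore has at most $8/\eta^2$ eigenvalues below $-\eta/2$. On the orthogonal complement of their eigenvectors,

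$$\tilde E[f^2;G]\ge\tfrac12\eta\,\tilde Ef^2 .$$

Now consider the vectors $v\in\mathbb R^n$ for which $v'\mu=0$ and the function $v'(\theta-\mu)$ lies in this complement. They form a subspace of codimension at most $k$, on which $v'\Sigma v\le(2/\eta)\,v'\tilde Mv$. The Courant-Fischer theorem gives $\lambda_{k+i}(\Sigma)\le(2/\eta)\lambda_i(\tilde M)$ for $1\le i\le n-k$. Squaring and summing proves (ii). □

**Proof of Theorem 2:** Take $h=1$. We show that the algorithm of Section 4 gives a $(12\varepsilon,3\delta)$-approximation. We use the inequality of Laurent and Massart (2000): for positive semi-definite $A$ and $x>0$,

$$P\{Z'AZ>\mathrm{trace}(A)+2\|A\|_F\sqrt x+2\|A\|_{\rm op}\,x\}\le e^{-x}. \tag{5}$$

*The value $\infty$.* We have $\|A\|_F\le2$, $x\ge1$ and $R/2\ge8x$. By (5), step 1 returns $\infty$ with null probability at most $\delta$. The same holds for step 2, since $\dim H\le k+1$, and for step 4, since $E_0N_r=N$. These bounds do not require the constructions of Lemmas 2 and 3 to succeed.

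*Failed constructions.* The two constructions do not use $y$, and they fail with total probability at most $2\varepsilon$. Given any outcome of them, $E_0[\hat L;\hat L<\infty]\le1$ and $E_0L=1$. Failures thus contribute at most $4\varepsilon$ to the error. From now on we condition on success. Let $V$ be the set of $y$ for which step 1 or step 2 returns $\infty$.

*Signals outside the box.* Given $\theta$, the statistic $y'Ay-\mathrm{trace}(A)$ has mean $s=\theta'A\theta$ and variance

$$2\|A\|_F^2+4\theta'A^2\theta\le8+8s .$$

If $s>R$, Chebyshev's inequality shows that the statistic is at most $R/2$ with probability at most $64/R\le\varepsilon$. Write $L_{\rm out}(y)=E[\ell(\theta,y);\Omega^c]$. By Lemma 3(i),

$$E_0[L_{\rm out};\ y\notin V]=P_A(\Omega^c,\ y\notin V)\le P(G\setminus\Omega)+\varepsilon\le3\varepsilon. \tag{6}$$

This settles the case of an empty box. Otherwise $L=P(\Omega)\tilde L+L_{\rm out}$, where $\tilde L$ is the Bayes factor of the conditioned prior $\tilde P$.

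*Signals inside the box.* Under $\tilde P$ the $\xi_j$ are independent and centred. Their covariance matrices $\Sigma_j$ add up to $\Pi\Sigma\Pi$, which has Frobenius norm at most $F$ by Lemma 3(ii). Define

$$a_r=\sum_{j\le r}\xi_j,\qquad b_r=\sum_{j>r}\xi_j,\qquad I_r=\sum_{i<j\le r}\xi_i'\xi_j,\qquad I_r^*=\sum_{r<i<j}\xi_i'\xi_j .$$

Then $a_r'b_r=I_p-I_r-I_r^*$. The sequence $I_r$ is a martingale as $r$ increases, and $I_r^*$ is a martingale as $r$ decreases. Both end in $I_p$, and

$$\tilde EI_p^2=\sum_{i<j}\mathrm{trace}(\Sigma_i\Sigma_j)\le F^2/2 .$$

By the maximal inequality for martingales, both stay within $F/\sqrt\varepsilon$ of zero with probability at least $1-\varepsilon$. In that case $|a_r'b_r|\le3F/\sqrt\varepsilon$ for all $r$.

Since $\Pi\mu=0$, we have $\theta=\theta_H+a_r+b_r$ with $\theta_H=\theta-\Pi\theta\in H$. Moreover, $\ell(\theta_H,y)\le\exp(\frac12\|y-\Pi y\|^2)$ whatever the size of $\theta_H$. By (1),

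$$\ell(\theta,y)\le\exp\big(\tfrac12\|y-\Pi y\|^2-a_r'b_r\big)\,\ell(a_r,y)\,\ell(b_r,y). \tag{7}$$

Lemma 1 therefore applies to $\tilde P$ with $\chi_r=\ell(b_r,y)$, with the $K$ of step 3, and with $\rho\le\varepsilon$. For the unstopped process it gives

$$E_0\big[\,|N_p/N-\tilde L|;\ y\notin V\big]\le5\varepsilon .$$

Whenever $\hat L$ is finite, $y\notin V$ and $\hat L=P(\Omega)N_p/N$. Adding (6) and the contribution of failed constructions gives a total error of at most $12\varepsilon$.

*Cost.* Each particle stores its partial sums, so the branching process takes $O(nmNp/\delta)$ operations. Here $\log K\le C\varepsilon^{-9/2}\log(1/\delta)$. All other work is polynomial in $n$, $m$, $R$ and $1/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/12$ and $\delta$ by $\delta/(3h)$, and averaging over the components, proves the theorem. □

**Proof of Lemma 4:** Under $H_0$ the $B+1$ values are exchangeable, which gives the level.

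Let $\mathsf p$ be the probability that an independent null run exceeds the observed run, ties being broken as described. Under $H_0$ it is uniformly distributed. Put $\phi=1\{\mathsf p\le(1-\varepsilon)\alpha\}$. Since $P_0(\hat L=\infty)<(1-\varepsilon)\alpha$, there is a finite $c\ge0$ such that, almost surely, $\phi=1$ when $\hat L>c$ and $\phi=0$ when $\hat L<c$.

Let $\phi^*$ reject whenever $\hat L=\infty$ or the most powerful test of level $(1-2\varepsilon)\alpha$ rejects. Then $E_0\phi^*\le E_0\phi$, and the two tests agree on $\{\hat L=\infty\}$. Elsewhere $(\phi-\phi^*)(\hat L-c)\ge0$. Hence $E_0[(\phi-\phi^*)\hat L;\ \hat L<\infty]\ge0$, and so

$$E_A(\phi-\phi^*)=E_0[(\phi-\phi^*)L;\ \hat L<\infty]\ge-\varepsilon .$$

By randomization, $w^*\{(1-2\varepsilon)\alpha\}\ge(1-2\varepsilon)w^*(\alpha)$. It follows that $E_A\phi\ge w^*(\alpha)-3\varepsilon$.

Given the observed run, $J$ is binomial with parameters $B$ and $\mathsf p$. If $\phi=1$, the Monte Carlo test can accept only if $J$ exceeds its mean by more than $\varepsilon\alpha B-1\ge\varepsilon\alpha B/2$. By Chebyshev's inequality this has probability at most $4/(\varepsilon^2\alpha B)\le\varepsilon$. □

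**Proof of Theorem 1:** Apply Lemma 4 with $\varepsilon/4$ in place of $\varepsilon$, using the $(\varepsilon/4,\ \varepsilon\alpha/4)$-approximation of Theorem 2. The cost of the $B+1$ runs is as stated, because $\varepsilon^{-9/2}\log\{4h/(\varepsilon\alpha)\}\le C\varepsilon^{-5}\log(h/\alpha)$. □

**Proof of Theorem 3:** As before, we treat one component and then replace $\delta$ by $\delta/h$.

(a) Here $\ell(\theta,y)=\prod_if_i(y_i;\theta_i)/f_i(y_i;0)$. A concave function on $[0,\infty)$ that vanishes at zero is subadditive. Hence $\ell(a+b,y)\le\ell(a,y)\ell(b,y)$ for non-negative vectors $a$ and $b$. Apply Lemma 1 with $K=1$, with $V$ empty, and with

$$\psi_r=\ell\Big(\sum_{j\le r}u_j,\ y\Big),\qquad\chi_r=\ell\Big(\sum_{j>r}u_j,\ y\Big).$$

Then $\rho=0$. Take $N=\lceil27p^2/\varepsilon^3\rceil$, and stop when a generation exceeds $Np/\delta$ particles.

(b) We use the Hanson-Wright inequality (Rudelson and Vershynin, 2013). If $z$ has independent, centred, $\kappa$-sub-Gaussian entries, then for any matrix $W$, with probability at least $1-2e^{-x}$,

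$$|z'Wz-Ez'Wz|\le C_\kappa(\|W\|_F\sqrt x+\|W\|_{\rm op}\,x).$$

We may assume $\kappa\ge1$. Write $\theta=\mu+\Gamma z$, where $z$ contains the standardized non-constant coefficients. Let $\lambda_i$ be the eigenvalues of $\Sigma=\Gamma\Gamma'$, and put

$$s=\sum_i\min(\lambda_i,1)^2,\qquad x=\log\{8p/(\varepsilon\delta)\}.$$

Suppose first that $s\ge C'_\kappa x$, for a sufficiently large constant $C'_\kappa$. Let $A$ have the eigenvectors of $\Sigma$, with eigenvalues $\min(\lambda_i,1)/(1+\lambda_i)$. Return $\infty$ if $y'Ay>\mathrm{trace}(A)+s/4$, and $0$ otherwise. By (5), the first outcome has null probability at most $e^{-x}\le\delta$.

Under $H_A$ put $y_0=y-\mu$. As a quadratic form in $(Z,z)$, the variable $y_0'Ay_0$ has non-zero eigenvalues $\min(\lambda_i,1)$. Its mean is therefore at least $\mathrm{trace}(A)+s/2$, and it is within $s/8$ of its mean with probability at least $1-2e^{-x}$. The variable $\mu'Ay_0$ is sub-Gaussian with variance proxy $\kappa^2\mu'A(I+\Sigma)A\mu\le\kappa^2\mu'A\mu$. Hence, with probability at least $1-e^{-x}$,

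$$2\mu'Ay_0+\mu'A\mu\ge-2\kappa^2x\ge-s/8 .$$

The error of the approximation is thus $P_A(\hat L=0)\le3e^{-x}\le\varepsilon$.

Now suppose that $s<C'_\kappa x$. Let $H$ be spanned by $\mu$ and the eigenvectors with $\lambda_i>1$, and let $\Pi$ project onto $H^\perp$. Then $\dim H\le s+1$, $\|\Pi\Sigma\Pi\|_F^2\le s$ and $\|\Pi\Sigma\Pi\|_{\rm op}\le1$. Return $\infty$ if $\|y-\Pi y\|^2>2(s+1)+3x$, which has null probability at most $e^{-x}\le\delta/2$. Otherwise run the branching process with the guides of step 3, using the full prior.

Each $a_r'b_r$ is a centred quadratic form in $z$ whose matrix is an off-diagonal block of $\Gamma'\Pi\Gamma$. By the Hanson-Wright inequality, $\max_r|a_r'b_r|\le C_\kappa x$ with probability at least $1-2pe^{-x}\ge1-\varepsilon/4$. By (7), Lemma 1 applies with $\rho\le\varepsilon/4$ and $K=e^{C_\kappa x}$, after enlarging $C_\kappa$. Take $N=\lceil216p^2K/\varepsilon^3\rceil$, and stop when a generation exceeds $2Np/\delta$ particles. Since $h,p\le m$, the cost is as stated. □

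**Proof of Theorem 4:** Let $\nu_0$ and $\nu_1$ be the $N(0,n^6)$ distribution conditioned on the integer part $\lfloor\cdot\rfloor$ being even and odd, respectively. By symmetry each parity has probability exactly $\frac12$. Take $\beta=(e,v)$, where $e$ is as in Section 7 and $v$ has $n$ independent entries with distribution $\nu_0$. Then

$$y=n^2(De+v)+Z .$$

Clipping the $v_i$ at $\pm n^4$ and rounding them to multiples of $n^{-4}$ makes $m$ polynomial in $n$. It changes the distribution of $y$ by $o(1)$ in total variation, so we may work with the unrounded prior.

(i) Let $\hat b_i=\lfloor y_i/n^2\rfloor\bmod2$. Reject if $\hat b=De^*\bmod2$ for some binary $e^*$ with at most $0.12n$ ones. Under the null, $\hat b$ is uniform for every $\sigma$, again by symmetry. The binary entropy of $0.06$ is less than $\frac13$, so there are at most $2^{2n/3}$ such vectors $e^*$. The size is thus at most $2^{-n/3}$.

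Under the alternative, the fractional part of $v_i$ has a bounded density. Adding $Z_i/n^2$ therefore changes its integer part with probability $O(n^{-2})$. With probability $1-o(1)$ we have $\hat b=De\bmod2$, and $e$ has at most $0.12n$ ones.

(ii) Given $(D,b)$, draw $v_i^*\sim\nu_{b_i}$ independently and apply the test to $y^*=n^2v^*+Z$. If $b$ is uniform, then $y^*\sim N\{0,(1+n^{10})I_n\}$ independently of $D$. The test then rejects with probability at most $\alpha$.

Suppose instead that $b=De\bmod2$, and let $\varphi$ be the $N(0,n^6)$ density. The shift of $\nu_0$ by an integer $t$ has the same support as $\nu_{t\bmod2}$, and the two densities there are $2\varphi(\cdot-t)$ and $2\varphi$. Their total variation distance is at most $\int|\varphi(\cdot-t)-\varphi|\le|t|/n^3$. Every entry of $De$ lies between $0$ and $2n$. For each $D$, the distribution of $y^*$ is therefore within $2/n$ of the alternative.

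A test with average power $w$ thus distinguishes the two cases with advantage at least $w-\alpha-o(1)$. The assumption forces $w\le\alpha+o(1)$. □

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Aldous, D. and Vazirani, U. (1994). "Go with the winners" algorithms. *Proc. 35th FOCS*.

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz-Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS* 35.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *Proc. 53rd STOC*.

Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman-Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47.

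Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* 48.

Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. *Electron. J. Statist.* 12.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.* 28.

Fischer, J.-B. and Stern, J. (1996). An efficient pseudo-random generator provably as secure as syndrome decoding. *Eurocrypt '96*.

Ghosh, D., Dobriban, E. and Sarkar, S. K. (2026). Global testing of Gaussian means by combining marginal and conditional evidence. arXiv:2610.40899.

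Goeman, J. J., Van de Geer, S. A. and Van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *J. R. Statist. Soc. B* 68.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4.

Kahn, H. and Harris, T. E. (1951). Estimation of particle transmission by random sampling. *Nat. Bur. Standards Appl. Math. Ser.* 12.

King, M. L. (1987). Towards a theory of point optimal testing. *Econometric Reviews* 6.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

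Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv preprint.

Mukherjee, S. and Sen, S. (2022). Variational inference in high-dimensional linear regression. *J. Mach. Learn. Res.* 23.

Nagda, A. and Wein, A. S. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.

Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

Zygmund, A. (1959). *Trigonometric Series*, 2nd edn, vol. I. Cambridge University Press.
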